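# Short Proofs of Bootstrap Validity and the Argmax Limit Law for Moving-Window U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Liu (2026) study high-dimensional change points through a moving-window two-sample U-statistic. Their principal results are the validity of a multiplier bootstrap, and the rate and limit law of a refined location estimator. We give short proofs of both. For testing, the statistic and two bootstrap replicates form a single U-statistic. One application of the central limit theorem then suffices, with no covariance estimation and no Gaussian comparison. For estimation, a one-step identity turns the scan into a random walk whose drift absorbs the nonlinear remainder. The original arguments use conditions that the printed statements omit. We make these explicit, and show that the bootstrap theorem is false without a tail condition on the kernel.

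**Keywords:** Bootstrap; Change point; Moving window; Random walk; U-statistics

## 1 Introduction

When many variables are recorded over time or along a genome, their law may switch at unknown positions. One then needs a calibrated test for such switches, and an error distribution for their estimated positions.

To fix the model, let $X_1,\dots,X_n\in\mathbb R^d$ be independent, and let $0=\gamma_0<\gamma_1<\dots<\gamma_{M_0+1}=n$. The observations in each segment $(\gamma_{m-1},\gamma_m]$ share one law. The null hypothesis $\mathbf H_0$ is $M_0=0$.

For testing, the basic tool is the central limit theorem of Chernozhukov, Chetverikov and Kato (2017) for independent sums. Chen (2018) extended this theory to U-statistics, and Yu and Chen (2022) built change-point tests from antisymmetric kernels. For estimation, Eichinger and Kirch (2018) and Kirch and Klein (2021) obtained rates and limit laws for linear moving sums. Chen, Wang and Wu (2022) studied a projection step for high-dimensional means.

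The closest work is Liu and Liu (2026), cited as LL, which treats both tasks with a general kernel. Its main theorems are Theorem 3.1 for testing and Theorem 3.5 for estimation. We know of no proofs other than the original ones. Our contributions are the following.

1. **Bootstrap validity.** LL estimate the conditional covariance of the bootstrap process. This takes four cases of window overlap, concentration for third-order U-statistics, and a Gaussian comparison theorem. We remove all three by using two replicates. The two-replicate device goes back to Hoeffding (1952). Bücher and Kojadinovic (2019) developed it for the bootstrap, and Wu, Volgushev and Shao (2023) used it for a different change-point test.

2. **Refined estimation.** We replace the multi-term expansions of LL by one identity for a single step of the scan. Kolmogorov's inequality and the invariance principle then apply as they do for linear moving sums. We also bound the error from estimating the projection direction, which LL pass over.

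3. **Precise hypotheses.** We obtain the full conclusions of both theorems without using any result of LL. Neither theorem holds literally as printed, and Section 3 lists each condition we add.

Section 2 recalls the procedures, Section 3 states the results, and Section 4 summarizes. The appendices contain a counterexample and all proofs.

We write $|v|$ and $|v|_\infty$ for the Euclidean and maximum norms, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The sub-exponential norm is $\|\xi\|_{\psi_1}=\inf\{a>0:\mathbb Ee^{|\xi|/a}\le2\}$. Put $\ell=\log(nd)$, with $d\ge2$. Limits are taken as $n\to\infty$, and the model may vary with $n$. Constants $c,C>0$ depend only on those in the assumptions.

## 2 Methodology

### 2.1 Moving-window statistic and multiplier bootstrap

Let $h(x,y)=-h(y,x)$ be a kernel, applied coordinatewise to vectors. For index sets $I,J$ and a bandwidth $G$, write
$$H(I,J)=\sum_{t\in I}\sum_{t'\in J}h(X_t,X_{t'}),\qquad I_k=(k-G,k],\qquad J_k=(k,k+G].$$
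With independent standard normal multipliers $e_t^b$, define for $G\le k\le n-G$
$$T(k)=G^{-3/2}H(I_k,J_k),\qquad T^b(k)=G^{-3/2}\sum_{t\in I_k}\sum_{t'\in J_k}(e_t^b+e_{t'}^b)h(X_t,X_{t'}).$$
Set $W=\max_k|T(k)|_\infty$ and $W^b=\max_k|T^b(k)|_\infty$. Let $\hat c_\alpha$ be the empirical $(1-\alpha)$-quantile of $W^1,\dots,W^B$.

### 2.2 Initial estimation and projection-based refinement

The jump at $\gamma_m$ is $\theta^{(m)}=\mathbb Eh(X_{\gamma_m},X_{\gamma_m+1})$. Its support is $\Pi_m$ and its size is $\vartheta_m=|\theta^{(m)}|$.

Fix $\eta\in(0,1/2)$ and a threshold $\hat c$. Among the maximal runs $[v,w]$ on which $|T(k)|_\infty\ge\hat c$, keep those with $w-v\ge\eta G$. Their number is $\hat M_0$, and $\hat\gamma_m$ maximizes $|T(k)|_\infty$ on the $m$th run. Put $\hat\gamma_0=1$ and $\hat\gamma_{\hat M_0+1}=n$.

Trim a tenth from both ends of $[\hat\gamma_{m-1},\hat\gamma_m]$ and of $[\hat\gamma_m,\hat\gamma_{m+1}]$ to obtain integer intervals $\mathcal L_m$ and $\mathcal R_m$. Define
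$$\hat\theta^{(m)}=\frac{H(\mathcal L_m,\mathcal R_m)}{|\mathcal L_m||\mathcal R_m|},\qquad \hat\Pi_m=\{j:|\hat\theta_j^{(m)}|\ge w^+\},$$
$$\tilde\gamma_m=\operatorname*{arg\,max}_{|k-\hat\gamma_m|\le G/4}\ \sum_{j\in\hat\Pi_m}\hat\theta_j^{(m)}T_j(k).$$
This search range is the one in LL's proof. The wider range in their Section 2.5 can reach the slope of a larger neighboring jump.

## 3 Theoretical guarantees

### 3.1 Theory for change-point testing

Under $\mathbf H_0$, let $f(x)=\mathbb Eh(x,X_2)$. The following conditions hold uniformly in $j$, with fixed $b_0,D>0$.

**Assumption (A.1):** $\mathbb Ef_j(X_1)^2\ge b_0$.

**Assumption (A.2):** $\|f_j(X_1)\|_{\psi_1}\le D$.

**Assumption (A.3):** $\mathbb E|f_j(X_1)|^{2+q}\le D^q$ for $q=1,2$.

**Assumption (A.4):** $\log^7((n-2G+1)d)=o(G)$.

**Assumption (A.5):** $\|h(X_{1,j},X_{2,j})\|_\ell=o(\sqrt G/\ell^2)$.

The first four are those of LL. Since $n\le2G(n-2G+1)$, (A.4) is equivalent to $\ell^7=o(G)$.

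These four conditions leave the degenerate part of $h$ unrestricted, and Appendix A shows that they are insufficient. LL's proof applies bounds of Yu and Chen (2022), who assume $\|h(X_{1,j},X_{2,j})\|_{\psi_1}\le D$. Condition (A.5) is weaker: that bound makes its left side $O(\ell)$, and under (A.4) even $O(\ell^{3/2})$ suffices.

**Theorem 1** (LL, Theorem 3.1). *Under $\mathbf H_0$ and (A.1)–(A.5),*
$$\sup_z\big|\mathbb P(W\le z)-\mathbb P(W^b\le z\mid X_1,\dots,X_n)\big|=o_p(1).$$

The proof, in Appendix C.1, shows that $W,W^1,W^2$ are asymptotically independent and identically distributed. A second-moment calculation converts this into the conditional statement.

### 3.2 Theory for projection-based refinement

Fix $m$ and keep only the coordinates in $\Pi_m$. Let $X$ and $Y$ have the laws before and after $\gamma_m$, and write $\theta=\theta^{(m)}$. Put
$$h_1(x)=\mathbb Eh(x,Y)-\theta,\quad h_2(y)=\mathbb Eh(X,y)-\theta,\quad f_-(x)=\mathbb Eh(x,X),\quad f_+(y)=\mathbb Eh(y,Y),$$
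$$V_1=h_1(X),\quad V_2=h_2(Y),\quad V_3=(f_+-h_2)(Y),\quad V_4=(f_-+h_1)(X).$$
The sign of $f_-$ is the one used in LL's proof. Finally, let $\lambda=28D\sqrt{\ell/G}$.

**Assumption (B.1):** Every segment has length at least $2G$, and $\ell^2=o(G)$.

**Assumption (B.2):** $\|h(X_{t,j},X_{t',j})\|_{\psi_1}\le D$ for all $j$ and all $t\ne t'$ in the same or adjacent segments.

**Assumption (C.1):** $\theta_\diamond=\min_m|\theta^{(m)}|_\infty$ satisfies $G\theta_\diamond^2/\ell\to\infty$.

**Assumption (C.2):** The eigenvalues of each $\operatorname{Cov}(V_i)$ are bounded away from zero and infinity.

**Assumption (D.1):** $\lambda<w^+\le|\theta_j^{(m)}|-\lambda$ for all $m$ and $j\in\Pi_m$.

**Assumption (D.2):** Either $\hat c=2\sqrt G\lambda$, or $\hat c=\hat c_\alpha$ with $n\alpha\to\infty$. In the second case, with probability tending to one, $|T(k)|_\infty<\hat c$ at every $k$ whose distance from all change points is at least $G$.

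**Assumption (D.3):** $\vartheta_m\to0$, and for $i=1,\dots,4$ and every $\varepsilon>0$,
$$\operatorname{Var}(\theta^\top V_i)/\vartheta_m^2\to\sigma_i^2,\qquad \mathbb E\big[(\theta^\top V_i)^2\mathbf 1\{|\theta^\top V_i|>\varepsilon\}\big]=o(\vartheta_m^2).$$

These conditions relate to those of LL as follows.

- Conditions (B) and (C) follow from theirs, except for the length of the first segment and the tail bound within a segment. Their proof uses both.
- Condition (D.1) is the hypothesis of their support-recovery theorem, with an explicit constant. Their proof of Theorem 3.5 starts from support recovery.
- Their first-stage proof takes for granted that $\hat c_\alpha$ exceeds the noise, which is not automatic for fixed $\alpha$. The first option in (D.2) needs no such assumption.
- Condition (D.3) supplies the hypotheses of the invariance principle they invoke. For fixed $\vartheta_m$, the scaled error lies on a lattice and cannot have the limit below. The Lindeberg part holds automatically if $|\Pi_m|\vartheta_m\to0$.

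**Theorem 2** (LL, Theorem 3.5). *Assume (B.1)–(B.2), (C.1)–(C.2) and (D.1)–(D.2).*

1. *For each $m$, $\tilde\gamma_m-\gamma_m=O_p(\vartheta_m^{-2})$.*
2. *If (D.3) holds, then $\vartheta_m^2(\tilde\gamma_m-\gamma_m)\Rightarrow\arg\max_uZ(u)$, where*
$$Z(u)=-|u|+\sigma_1\mathbb W_1(u)+\big(\sigma_3\mathbf 1\{u>0\}+\sigma_4\mathbf 1\{u<0\}\big)\mathbb W_2(u)+\sigma_2\mathbb W_3(u)$$
*and the $\mathbb W_i$ are independent two-sided standard Brownian motions.*
3. *Finitely many such errors converge jointly to independent limits, provided $\vartheta_m^2(|\gamma_m-\gamma_{m'}|-2G)\to\infty$ for all distinct $m,m'$ among them.*

The proviso in part 3 is also added. At a spacing of exactly $2G$, two neighboring local processes are driven by common observations.

## 4 Summary

Both proofs rest on antisymmetry. It survives multiplication by symmetric weights, so the bootstrap needs no separate analysis. It also reduces a step of the scan to three conditionally independent sums, so localization becomes a question about a random walk.

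## Appendix A A specific example

We show that (A.1)–(A.4) alone do not imply Theorem 1. Take $n=2G$ with $G$ odd, $d=\lceil n^{\log n}\rceil$, and
$$h(x,y)=\operatorname{sgn}y-\operatorname{sgn}x+x\operatorname{sgn}y-y\operatorname{sgn}x.$$
Let the entries $X_{t,j}$ be independent and symmetric, with modulus $n^3$ with probability $1/(nd)$ and modulus $1$ otherwise. Then $f_j(x)=-\operatorname{sgn}x_j$, so (A.1)–(A.4) hold. Every fixed moment of the kernel is also bounded.

With probability tending to $e^{-1}$, exactly one entry is large. A sum of $G$ signs is nonzero, so in this case $W\ge(n^3-1)G^{-3/2}-2\sqrt G>n$. Hence $\mathbb P(W\le n)\le1-e^{-1}+o(1)$.

With probability tending to $e^{-1}$, no entry is large. Then $W^b\le2G^{-1/2}\sum_t|e_t^b|$, and the conditional probability that $W^b\le n$ tends to one. The conclusion therefore fails at $z=n$.

## Appendix B Useful lemmas

Three elementary lemmas are proved in Appendix D. Theorem 1 needs only the first.

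**Lemma 1.** *If $\xi_1,\dots,\xi_a$ are independent and centered conditionally on some $\sigma$-field, then for $p\ge2$,*
$$\Big\|\sum_i\xi_i\Big\|_p\le2\sqrt{pa}\,\max_i\|\xi_i\|_p.$$

**Lemma 2.** *Let the $U_t$ be independent, and let $I,J$ be disjoint with $|I|,|J|\ge G\ge4\ell^2$. Let $\xi_{tt'}$ be a centered function of $(U_t,U_{t'})$ with $\mathbb E|\xi_{tt'}|^q\le q!\,\kappa^q\ell^{(q-2)/2}$ for all integers $q\ge2$. Then the average $\bar\xi$ over $I\times J$ satisfies*
$$\mathbb P\big(|\bar\xi|>7\kappa\sqrt{\ell/G}\big)\le2e^{-5\ell}.$$

**Lemma 3.** *Let $(X_t)_{t\in\mathcal A}$ and $(X_t)_{t\in\mathcal B}$ be independent i.i.d. samples of sizes $a$ and $a'$. Let $H^\circ(I,J)$ be the sum over $I\times J$ of a centered $\mathbb R^s$-valued kernel whose coordinates have bounded fourth moments. For every seminorm $\mathsf n$, with the maximum taken over intervals,*
$$\Big\|\max_{I,J}\mathsf n\big(H^\circ(I\cap\mathcal A,J\cap\mathcal B)\big)\Big\|_p\le64\,\big\|\mathsf n\big(H^\circ(\mathcal A,\mathcal B)\big)\big\|_p,\qquad p=2,4.$$
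*Moreover, $\big\||H^\circ(\mathcal A,\mathcal B)|\big\|_4\le C\sqrt{s\,aa'(a+a')}$.*

We pass from coordinates to vectors using $\||V|\|_4\le\sqrt s\max_j\|V_j\|_4$ for $V\in\mathbb R^s$. We also quote four published results, none of which concerns U-statistics or the bootstrap.

**(F1)** (Chernozhukov, Chetverikov and Kato, 2017, Theorem 2.1, rescaled. LL use its corollary, Proposition 2.1.) Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be independent and centered, with $n\ge4$ and $p\ge3$. Suppose $\sum_t\mathbb E\xi_{tj}^2\ge b_0$ and $\sum_t\mathbb E|\xi_{tj}|^3\le\nu$ for all $j$. Let $\xi_t'$ be independent centered Gaussian vectors with the same covariances. On every hyperrectangle, the laws of $\sum_t\xi_t$ and $\sum_t\xi_t'$ differ by at most
$$C(\nu^2\log^7p)^{1/6}+\frac C\nu\sum_t\mathbb E\Big[|\xi_t|_\infty^3\mathbf 1\{|\xi_t|_\infty>u\}+|\xi'_t|_\infty^3\mathbf 1\{|\xi'_t|_\infty>u\}\Big],$$
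where $u=c(\nu/\log p)^{1/3}$ and $c,C$ depend only on $b_0$.

**(F2)** (Nazarov, 2003.) If $\xi\in\mathbb R^p$ is centered Gaussian with variances at least $b_0$, then $\mathbb P(z<|\xi|_\infty\le z+\varepsilon)\le C\varepsilon\sqrt{\log 2p}$ for all $z$ and $\varepsilon>0$.

**(F3)** (Prokhorov, 1956.) Let $\vartheta\to0$. For each $n$, let the $\xi_i$ be i.i.d. and centered, with variance $\vartheta^2(\sigma^2+o(1))$ and $\mathbb E\xi_i^2\mathbf 1\{|\xi_i|>\varepsilon\}=o(\vartheta^2)$ for every $\varepsilon>0$. Then $\sum_{i\le u/\vartheta^2}\xi_i\Rightarrow\sigma\mathbb W(u)$ uniformly on compact sets.

**(F4)** (van der Vaart and Wellner, 1996, Theorem 3.2.2.) Suppose processes on $\mathbb R^q$ converge weakly, uniformly on compact sets, to a continuous process with an almost surely unique maximizer. Then any tight sequence of their maximizers converges in law to that maximizer. A continuous Gaussian process with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

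## Appendix C Proofs of main results

### C.1 Proof of Theorem 1

**Step 1 (One kernel for three statistics).** Put $w_t=(\tfrac12,e_t^1,e_t^2)$ and $U_t=(X_t,w_t)$. On these i.i.d. observations, consider the antisymmetric $\mathbb R^{3d}$-valued kernel
$$K(U_t,U_{t'})=(w_t+w_{t'})\otimes h(X_t,X_{t'}).$$
Its moving-window statistic is $(T,T^1,T^2)$. Its projection is
$$F_t=\mathbb E[K(U_t,U_{t'})\mid U_t]=(1,e_t^1,e_t^2)\otimes f(X_t).$$
The three blocks of $F_t$ are centered and uncorrelated, and they have the same covariance matrix.

**Step 2 (Linearization).** Write $K(U_t,U_{t'})=F_t-F_{t'}+g_{tt'}$. Then $g_{tt'}$ is centered given either argument, and
$$(T,T^1,T^2)(k)=\sum_ta_t(k)F_t+G^{-3/2}\sum_{t\in I_k}\sum_{t'\in J_k}g_{tt'},\qquad a_t(k)=\frac{\mathbf 1_{I_k}(t)-\mathbf 1_{J_k}(t)}{\sqrt G}.\tag{1}$$
Apply Lemma 1 to the outer sum given $(U_{t'})_{t'\in J_k}$, and then to the inner sum given $U_t$. By Jensen's inequality, $\|e_t^b\|_\ell\le\sqrt\ell$ and (A.5), each coordinate of the last term of (1) has $L^\ell$ norm at most
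$$G^{-3/2}\cdot4\ell G\cdot C\sqrt\ell\,\max_j\|h(X_{1,j},X_{2,j})\|_\ell=o(\ell^{-1/2}).$$
A maximum over at most $3nd$ variables costs a factor $(3nd)^{1/\ell}\le3e$ in this norm. So the last term of (1) is $o_p(\ell^{-1/2})$, uniformly over locations and coordinates.

**Step 3 (Central limit theorem).** Apply (F1) to $\xi_t=(a_t(k)F_t)_k$, which has dimension $p\le3nd$. By (A.1) and (A.3), its hypotheses hold with $\nu=CG^{-1/2}$. The first error term vanishes by (A.4).

For the second term, note that $\sqrt G\,u\ge c(G/\ell)^{1/3}\ge\ell^2$ for large $n$. Let $V$ be $\sqrt G|\xi_t|_\infty$ or $\sqrt G|\xi_t'|_\infty$. Then $\|V\|_\ell\le C\ell^{3/2}$ by (A.2), and
$$\mathbb EV^3\mathbf 1\{V>\ell^2\}\le\ell^6\,\mathbb E(V/\ell^2)^\ell\le\ell^6(C\ell^{-1/2})^\ell=o(1/n).$$
Thus the second term vanishes too.

By Step 1, the three blocks of the Gaussian sum are independent and identically distributed. Let $\Phi$ be the distribution function of the maximum norm of one block. By (F2), $\Phi$ is $C\sqrt\ell$-Lipschitz, so the remainder in (1) is negligible. Therefore
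$$\rho_n:=\sup_{z_0,z_1,z_2\le\infty}\big|\mathbb P(W\le z_0,W^1\le z_1,W^2\le z_2)-\Phi(z_0)\Phi(z_1)\Phi(z_2)\big|\to0.$$

**Step 4 (Conditioning).** Let $\hat\Phi$ be the conditional distribution function of $W^1$. The two replicates are independent given the data, so
$$\mathbb E\{\hat\Phi(z)-\Phi(z)\}^2=\mathbb P(W^1\le z,W^2\le z)-2\Phi(z)\mathbb P(W^1\le z)+\Phi(z)^2\le3\rho_n.$$
Use this at points where $\Phi$ equals $1/q,\dots,(q-1)/q$. Monotonicity gives
$$\mathbb E\sup_z|\hat\Phi(z)-\Phi(z)|\le1/q+\sqrt{3q\rho_n}.$$
Let $n\to\infty$ and then $q\to\infty$. Since also $\sup_z|\mathbb P(W\le z)-\Phi(z)|\le\rho_n$, the theorem follows. ∎

### C.2 Proof of Theorem 2

**Step 1 (The first stage).** Apply Lemma 2 with $\kappa=4D$, and take a union bound over at most $n^4d$ cases. With probability tending to one,
$$|H(I,J)-\mathbb EH(I,J)|_\infty\le\lambda|I||J|\tag{2}$$
for all disjoint intervals $I,J$ of length at least $G$ that lie within two adjacent segments.

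The lemma also applies to $T^b$, with the same $\kappa$, once multipliers exceeding $2\sqrt\ell$ in modulus are set to zero. This changes nothing outside an event of probability $2/n$. Hence $\mathbb P(W^b>\sqrt G\lambda)\le4/n$, and Markov's inequality gives $\mathbb P(\hat c_\alpha>\sqrt G\lambda)\le4/(n\alpha)$.

Let $\mathcal E$ be the event on which (2) holds, $\hat c\le2\sqrt G\lambda$, and the threshold is reached only at distance less than $G$ from a change point. Under either option in (D.2), $\mathbb P(\mathcal E)\to1$.

For $|k-\gamma_m|\le G$,
$$\mathbb ET(k)=\sqrt G\,(1-|k-\gamma_m|/G)\,\theta^{(m)},$$
and $\lambda=o(\theta_\diamond)$ by (C.1). So on $\mathcal E$, for large $n$, the threshold is reached throughout $|k-\gamma_m|\le(1-\eta)G$. This gives one retained run for each change point, and all other runs are too short. Thus $\hat M_0=M_0$.

Comparing $T(\hat\gamma_m)$ with $T(\gamma_m)$ gives $|\hat\gamma_m-\gamma_m|\le2G\lambda/\theta_\diamond=o(G)$. It follows that $\mathcal L_m$ and $\mathcal R_m$ lie in the two segments adjacent to $\gamma_m$, and each fills at least half of its segment. Now (2) and (D.1) give $\hat\Pi_m=\Pi_m$.

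Fix $m$, drop it from the notation, and shift time so that $\gamma_m=0$. Keep only the $s=|\Pi_m|$ active coordinates. By (D.1), $\vartheta^2\ge4s\lambda^2$, so
$$\tau^2:=\frac{s}{G\vartheta^2}\le\frac C\ell.\tag{3}$$
Put $S(r)=G^{-1}H(I_r,J_r)$. On $\mathcal E$, the refined estimator maximizes
$$Q(r)=\hat\theta^\top\{S(r)-S(0)\}$$
over a range that contains $[-G/8,G/8]$ and lies in $[-G/2,G/2]$.

It suffices to analyze $r\ge0$. Replacing $X_t$ by $X_{1-t}$ and $h$ by $-h$ sends $S(r)$ to $S(-r)$. It preserves $\theta$, exchanges $V_1$ and $V_2$, and replaces $V_3$ by $-V_4$.

**Step 2 (One step of the scan).** Let $O_i=\{t:0<|t-i|<G\}$. Cancelling common pairs and using antisymmetry,
$$G\{S(i)-S(i-1)\}=H(I_i,\{i+G\})+H(\{i\},O_i)-H(\{i-G\},J_{i-1}).\tag{4}$$
Each sum on the right has at most $2G$ terms, which are independent given the singled-out observation. Replace each sum by its conditional mean. For $1\le i\le G$, both $I_i$ and $O_i$ contain $G-i$ nonpositive indices, so
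$$S(i)-S(i-1)=-\theta+\zeta_i+\epsilon_i,$$
where $\epsilon_i$ is the replacement error and
$$\begin{aligned}\zeta_i={}&-h_1(X_{i-G})+(f_+-h_2)(X_i)+h_2(X_{i+G})\\&+\frac iG\big\{(f_++h_2)(X_i)-(f_++h_2)(X_{i+G})\big\}-\frac2Gf_+(X_i).\end{aligned}\tag{5}$$
Lemma 1 gives $\||\epsilon_i|\|_4\le C\sqrt{s/G}=C\tau\vartheta$. The $\zeta_i$ are centered and independent, and (C.2) bounds their covariance matrices in operator norm.

With $N(r)=\sum_{i\le r}\zeta_i$ and $\delta=\hat\theta-\theta$, we obtain
$$Q(r)=-r\vartheta^2+\theta^\top N(r)+\Big\{-r\delta^\top\theta+\hat\theta^\top\sum_{i\le r}\epsilon_i+\delta^\top N(r)\Big\}.\tag{6}$$

**Step 3 (The drift absorbs the errors).** We show that the braces in (6) are $o_p(1+r\vartheta^2)$, uniformly in $r\le G/2$. Let $R$ range over the powers of two in $[1,G]$. There are at most $2\ell$ of them, and each $1\le r\le G/2$ has one with $r\le R<2r$.

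Let $\mathcal A,\mathcal B$ be the segments adjacent to $0$, and let $H^\circ$ denote sums of the kernel $h-\theta$. On $\mathcal E$,
$$\delta=\frac{H^\circ(\mathcal L,\mathcal R)}{|\mathcal L||\mathcal R|},\qquad|\mathcal L||\mathcal R|\ge\frac{|\mathcal A||\mathcal B|}4.$$
Lemma 3 gives $|\delta|=O_p(\tau\vartheta)=o_p(\vartheta)$, which handles the first term. The second is handled by $|\hat\theta|=O_p(\vartheta)$ and
$$\Big\|\max_RR^{-1}\sum_{i\le R}|\epsilon_i|\Big\|_4\le C\ell^{1/4}\tau\vartheta=o(\vartheta).$$

For the third term, fix $R$. The vectors $N(1),\dots,N(R)$ use only the observations indexed by $\Lambda=\{i-G,i,i+G:1\le i\le R\}$. Write $\delta=\delta'+\delta''$, where $\delta'$ retains the pairs with both indices outside $\Lambda$.

Given the observations in $\Lambda$, apply Lemma 3 on $(\mathcal A\setminus\Lambda)\times(\mathcal B\setminus\Lambda)$ with the seminorm $\mathsf n(v)=\max_{r\le R}|v^\top N(r)|$. The full sum over this rectangle is independent of $\mathsf n$. For fixed $v$, Doob's inequality gives $\mathbb E\,\mathsf n(v)^2\le CR|v|^2$. Hence
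$$\|\mathbf 1_{\mathcal E}\,\mathsf n(\delta')\|_2\le C\sqrt{Rs/G}=C\tau\vartheta\sqrt R.$$

The remaining pairs lie in $(\mathcal A\cap\Lambda)\times\mathcal B$ and $(\mathcal A\setminus\Lambda)\times(\mathcal B\cap\Lambda)$. Each rectangle has a side of size at most $2R$, so Lemma 3 gives $\|\mathbf 1_{\mathcal E}|\delta''|\|_4\le C\sqrt{sR}/G$. Doob's inequality and Lemma 1 give $\|\max_{r\le R}|N(r)|\|_4\le C\sqrt{sR}$. By Cauchy–Schwarz,
$$\|\mathbf 1_{\mathcal E}\,\mathsf n(\delta'')\|_2\le CRs/G=C\tau^2R\vartheta^2.$$

Summing the squares over $R$ and using (3),
$$\mathbb E\,\mathbf 1_{\mathcal E}\max_{r\le G/2}\Big(\frac{\delta^\top N(r)}{1+r\vartheta^2}\Big)^2\le C\tau^2\sum_R\frac{R\vartheta^2}{(1+R\vartheta^2)^2}+C\ell\tau^4\le\frac C\ell.$$
Here the dyadic sum is bounded by two geometric series. This proves the claim.

**Step 4 (The rate).** For $x\ge1$, Kolmogorov's inequality on dyadic blocks gives
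$$\mathbb P\big(\theta^\top N(r)\ge r\vartheta^2/2\text{ for some }x/\vartheta^2\le r\le G/2\big)\le\sum_{R\ge x/\vartheta^2}\frac C{R\vartheta^2}\le\frac Cx.$$
Outside this event and one of probability $o(1)$, Step 3 shows that $Q(r)<0=Q(0)$ for all these $r$. The same holds on the left of zero. Therefore $\limsup_n\mathbb P(\vartheta^2|\tilde\gamma|\ge x)\le C/x$, which proves part 1.

**Step 5 (The limit).** Fix $x$. Since $G\vartheta^2\to\infty$, the indices $i\le x/\vartheta^2$ are $o(G)$. By Kolmogorov's inequality, the second line of (5) contributes $o_p(1)$ to $\theta^\top N(r)$, uniformly on this range.

The first line of (5) gives three random walks, with steps distributed as $-\theta^\top V_1$, $\theta^\top V_3$ and $\theta^\top V_2$. These walks and their three counterparts for $r<0$ use disjoint observations. By (D.3), (F3) and Step 3,
$$Q(\lfloor u/\vartheta^2\rfloor)\Rightarrow Z(u)$$
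uniformly on compact sets. The process $Z$ is continuous, tends to $-\infty$ at both ends, and has nondegenerate increments by (C.2). The rescaled search range eventually covers each compact set on $\mathcal E$, and part 1 gives tightness. Setting $Q=-\infty$ outside the search range, (F4) proves part 2.

Under the proviso of part 3, the walks at different change points also use disjoint observations on compact ranges of $u$. Their limits are therefore independent. Applying (F4) to $\sum_mQ_m(\lfloor u_m/\vartheta_m^2\rfloor)$ proves part 3. ∎

## Appendix D Proofs of useful lemmas

**Proof of Lemma 1.** Conditional symmetrization and Khintchine's inequality give $\|\sum_i\xi_i\|_p\le2\sqrt p\,\|\sum_i\xi_i^2\|_{p/2}^{1/2}$, the Marcinkiewicz–Zygmund inequality. Now apply the triangle inequality in $L^{p/2}$. ∎

**Proof of Lemma 2.** We use the averaging argument of Hoeffding (1963). Suppose $a=|I|\le|J|$. The cyclic shifts of one injection $I\to J$ partition $I\times J$ into sets of $a$ disjoint pairs. Thus $a\bar\xi$ is an average of sums of $a$ independent terms.

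For $|x|\le1/(2\kappa\sqrt\ell)$, the exponential series gives $\mathbb Ee^{x\xi_{tt'}}\le1+2\kappa^2x^2$. By convexity, $\mathbb Ee^{xa\bar\xi}\le e^{2a\kappa^2x^2}$. Take $x=\pm\sqrt{\ell/a}/\kappa$ and apply Markov's inequality. ∎

**Proof of Lemma 3.** By inclusion–exclusion, at the cost of a factor 4, it suffices to treat the first $u$ elements of $\mathcal A$ and the first $v$ elements of $\mathcal B$. Hoeffding's decomposition writes this sum as
$$vM_1(u)+uM_2(v)+M_{12}(u,v),$$
where $M_1,M_2$ are martingales and $M_{12}$ is a martingale in each parameter.

Let $\beta=\|\mathsf n(H^\circ(\mathcal A,\mathcal B))\|_p$. The terms $a'M_1(a)$ and $aM_2(a')$ are conditional expectations of the full sum, so their norms are at most $\beta$. The norm of $M_{12}(a,a')$ is then at most $3\beta$.

Apply Doob's inequality once to each linear term. For $M_{12}$, follow Cairoli (1970) and apply it twice: to the submartingale $\max_v\mathsf n(M_{12}(u,v))$ in $u$, and then in $v$. The total is $4(2+2+12)\beta=64\beta$.

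Finally, Lemma 1 bounds the $L^4$ norm of each coordinate of the full sum by $C(a'\sqrt a+a\sqrt{a'}+\sqrt{aa'})$. This gives the second assertion. ∎
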